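# Unique solvability and variational structure of secant schemes for gradient flows with Ehrlich–Schwoebel type energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order convex splitting schemes for the energy $\int_\Omega(F(\nabla\phi)+\frac{\epsilon^2}{2}|\Delta\phi|^2)\,dx$ treat the convex part of $F$ by a vector secant. In dimension $d\ge2$ there are many secants. All of them give the same energy law, but only one has variational structure. We ask whether this structure can be given up without losing uniqueness. We prove that the time-discrete scheme has at most one solution for all step sizes, all $\epsilon$, and all data if and only if its secant is monotone. Among continuous secant rules that are linear in the energy density, only the variational rule has this property for every convex density. No rule, linear or nonlinear, has it if it samples the density and its derivatives at finitely many nodes depending linearly on the two slopes. For a convex part $G(|y|^2)$, the compact nonvariational scheme has the property exactly when $sG''(s)\le4G'(s)$. For even powers $|y|^p$ this means $p\le10$.

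**Key words.** unique solvability, convex splitting, secant method, discrete gradient, epitaxial growth

**AMS subject classifications.** 65M12, 47H05, 35B32

## 1. Introduction

Simulations of coarsening in thin films run over very long times. They therefore call for schemes that remain stable, and that determine the next state uniquely, when the time step is large. A standard model is the $L^2$ gradient flow of

$$E(\phi)=\int_\Omega\Big(F(\nabla\phi)+\frac{\epsilon^2}{2}|\Delta\phi|^2\Big)dx,\qquad F(y)=F_+(y)-C|y|^2, \tag{1.1}$$

where $\Omega=\mathbb T^d$ has period $2\pi$, $d\ge2$, $C>0$, and $F_+$ is smooth and convex. Shen, Wang, Wang, and Wise [14] introduced second-order schemes of the form

$$\frac{\phi^{n+1}-\phi^n}{k}+\frac{\epsilon^2}{2}\Delta^2(\phi^{n+1}+\phi^n)-\nabla\cdot H(\nabla\phi^{n+1},\nabla\phi^n)=-C\Delta(3\phi^n-\phi^{n-1}). \tag{1.2}$$

We call $H:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ a *secant* of $F_+$ if its first derivatives are locally Lipschitz and

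$$H(y,z)\cdot(y-z)=F_+(y)-F_+(z), \tag{1.3}$$

$$H(y,z)=\nabla F_+\big(\tfrac{y+z}2\big)+O(|y-z|^2)\quad\text{as }y\to z. \tag{1.4}$$

These are second-order discrete gradients in the terminology of [11]. For every secant, the calculation in [14] shows that $E(\phi^n)+\frac C2\|\nabla(\phi^n-\phi^{n-1})\|^2$ is nonincreasing.

Three secants appear in [14]. The *variational secant*

$$H^*(y,z)=\int_0^1\nabla F_+(z+\tau(y-z))\,d\tau, \tag{1.5}$$

also known as the average vector field, turns each step into a strictly convex minimization. The other two avoid the integral. For $F_+(y)=G(|y|^2)$ there is the *compact secant*

$$H(y,z)=\frac{G(|y|^2)-G(|z|^2)}{|y|^2-|z|^2}\,(y+z), \tag{1.6}$$

for which uniqueness is proved there in the quartic case. The third is a symmetrized coordinatewise secant, for which unique solvability with general convex $F_+$ is asserted without proof. This suggests that the variational structure is optional. The purpose of this paper is to decide when it is.

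Data and weak solutions are taken in the space $X$ of periodic, mean-zero functions in $H^2\cap C^1$. We study the following property.

**(U)** *For all $k,\epsilon>0$ and $\phi^n,\phi^{n-1}\in X$, equation (1.2) has at most one solution $\phi^{n+1}\in X$.*

For ordinary differential equations, Norton and Quispel [12] proved unique solvability of discrete gradient methods for small steps. Ehrhardt, Riis, Ringholm, and Schönlieb [7] treated convex Euclidean gradient flows with arbitrary steps. They proved uniqueness for (1.5) and for the unsymmetrized Itoh–Abe method [10], which reduces to successive scalar equations. They left open whether the secant of Gonzalez [9] is monotone. The rule (1.5) has been characterized by the symmetry of its Jacobian [8] and, for polynomial energies, among energy-preserving Runge–Kutta methods with the fewest stages [4]. A rigidity theorem of similar spirit to ours, concerning aggregation of gradients in machine learning, appears in [3]. For the thin film model without slope selection, solvability of particular second-order schemes is studied in [5, 13]. We know of no earlier necessary condition for (U), and of no characterization of (1.5) by solvability.

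In section 2 we show that (U) is equivalent to monotonicity of $H(\cdot,z)$. In section 3 we show that (U) for all convex densities singles out (1.5) among continuous linear rules, and that it excludes finite formulas with linearly placed nodes. Section 4 determines all densities for which (1.6) satisfies (U). Applications are given in section 5. They include counterexamples to the assertion of [14] just mentioned and a negative answer to the question of [7]. Section 6 contains concluding remarks.

## 2. A criterion for unique solvability

Let $J=D_yH$, and define the *defect* of $H$ as

$$m=\max\Big\{0,\ -\inf_{y,z,\ |\xi|=1}\xi\cdot J(y,z)\xi\Big\}\in[0,\infty].$$

Thus $m=0$ means that every map $H(\cdot,z)$ is monotone. If $m<\infty$, then

$$(H(y,z)-H(y',z))\cdot(y-y')\ge-m|y-y'|^2. \tag{2.1}$$

By (1.3) and convexity, $\xi\cdot H(z+\tau\xi,z)=(F_+(z+\tau\xi)-F_+(z))/\tau$ is nondecreasing in $\tau$. Hence every secant satisfies

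$$\xi\cdot J(z+\tau\xi,z)\xi\ge0\qquad(\tau\in\mathbb R). \tag{2.2}$$

**Theorem 2.1.** *Let $H$ be a secant of a smooth convex $F_+$.*

1. *Property (U) holds if and only if $m=0$.*
2. *If $0<m<\infty$, then (1.2) has at most one solution whenever $k<2\epsilon^2/m^2$.*
3. *Let $d=2$, $0<m\le\infty$, and $\kappa>2/m^2$. There are $\epsilon_N\to0$, steps $k_N\le\kappa\epsilon_N^2$, and data with slopes and energies bounded independently of $N$, for which (1.2) has at least two solutions.*

The sufficiency of $m=0$ is Lemma 3.2 of [14]. The converse faces two obstacles. A periodic function cannot have constant nonzero slope. Also, the linearized operator is not symmetric, so a negative direction need not produce a real eigenvalue.

*Proof.* By (2.1), the difference $u$ of two solutions satisfies

$$\frac{\|u\|^2}{k}+\frac{\epsilon^2}{2}\|\Delta u\|^2\le m\|\nabla u\|^2\le m\|u\|\,\|\Delta u\|.$$

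The left side is at least $\sqrt{2\epsilon^2/k}\,\|u\|\|\Delta u\|$. This proves part 2 and the sufficiency in part 1.

The remaining assertions rest on the next lemma, whose proof is an envelope argument of the kind used in effective mass theorems [2]. Let $T=\mathbb R^j/\Lambda$ be a flat torus. Let $D$ be the open Voronoi cell of the origin, and let $K\subset D$ be a closed ball centered at $0$.

**Lemma 2.2.** *Let $B$ be a continuous, even, real matrix field on $T$ that is constant on $K$. Let $P$ be its symmetric part, with $P=P_0$ on $K$. Assume that $P$ is positive definite off $K$ and that, for a unit vector $e$ and some $c>0$,*

$$P_0e=0,\qquad \xi\cdot P(x)\xi\ge c|\xi-(\xi\cdot e)e|^2\quad(x\in T). \tag{2.3}$$

*Then, for small $h>0$, the operator*

$$L_h=h^{-2}(h^2\Delta+1)^2-\nabla\cdot(B\nabla)$$

*on odd functions has an algebraically simple real eigenvalue $\nu_h$ that stays bounded as $h\to0$.*

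*Proof of Lemma 2.2.* We work with complex odd functions in $L^2(T)$. The Lax–Milgram lemma defines the compact operator $S_h=(L_h+1)^{-1}$. Let

$$L_0=-\nabla\cdot\big((P_0+4e\otimes e)\nabla\big)$$

on $K$ with Dirichlet conditions, and let $S=(L_0+1)^{-1}$. Since $L_0$ is elliptic, the largest eigenvalue $s_1>0$ of $S$ is simple. Put $\theta=e\cdot x/h$. For $v\in L^2(K)$, extended by zero, define

$$U_hv=\frac{v(x)e^{i\theta}-v(-x)e^{-i\theta}}{\sqrt2},\qquad\text{so that}\qquad U_h^*f=\sqrt2\,e^{-i\theta}f|_K.$$

We claim that

$$\|S_h-U_hSU_h^*\|\to0. \tag{2.4}$$

Take any sequence $h\to0$ and odd $f_h$ with $\|f_h\|\le1$, and set $u_h=S_hf_h$. It suffices to prove $\|u_h-U_hSU_h^*f_h\|\to0$ along a subsequence. Testing with $u_h$ and taking real parts gives

$$h^{-2}\|(h^2\Delta+1)u_h\|^2+(P\nabla u_h,\nabla u_h)+\|u_h\|^2\le1. \tag{2.5}$$

Let $u_h^+$ consist of the Fourier modes of $u_h$ with $\xi\cdot e>0$, together with one half of each mode with $\xi\cdot e=0$. Set $v_h=\sqrt2e^{-i\theta}u_h^+$ on $D$. Oddness gives

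$$\sqrt2\,u_h=v_h(x)e^{i\theta}-v_h(-x)e^{-i\theta}.$$

For $\eta\cdot e\ge0$ we have $|\eta-e|\le\big||\eta|^2-1\big|+2|\eta-(\eta\cdot e)e|$. Apply this with $\eta=h\xi$. Then (2.3), (2.5), and Parseval's identity show that $v_h$ is bounded in $H^1(D)$. Along a subsequence, $v_h\to v\in H^1(D)$ in $L^2(D)$ and $U_h^*f_h\rightharpoonup f$ in $L^2(K)$. By the Riemann–Lebesgue lemma,

$$\sqrt2e^{-i\theta}u_h\rightharpoonup v\quad\text{in }L^2(D). \tag{2.6}$$

On compact subsets of $D\setminus K$, estimate (2.5) bounds $\nabla u_h$ in $L^2$. Integration by parts therefore gives $\int u_he^{-i\theta}\chi=O(h)$ for $\chi\in C_c^\infty(D\setminus K)$. Hence $v=0$ off $K$. It follows that $v\in H_0^1(K)$ and $\|u_h-U_hv\|\to0$.

Let $w$ be smooth and supported in the interior of $K$. Since $B$ is constant there and $P_0e=0$,

$$L_h^*(we^{i\theta})=e^{i\theta}\big[(2ie\cdot\nabla+h\Delta)^2w-\nabla\cdot(P_0\nabla w)\big]=e^{i\theta}(L_0w+O(h)).$$

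Testing the equation for $u_h$ with $\sqrt2we^{i\theta}$ and using (2.6), we obtain $(v,(L_0+1)w)=(f,w)$. Thus $v=Sf$. Compactness of $S$ gives $SU_h^*f_h\to v$, and (2.4) follows.

Next, $U_h^*U_hv=v(x)-e^{-2i\theta}v(-x)$, so $U_h^*U_h\to I$ in the weak operator topology. Therefore $S^{1/2}U_h^*U_hS^{1/2}\to S$ in norm. This operator has the same nonzero eigenvalues, with multiplicity, as the self-adjoint operator $U_hSU_h^*$.

Fix a small circle centered at $s_1$. For small $h$ it encloses exactly one eigenvalue of $U_hSU_h^*$, and the resolvent is uniformly bounded on the circle. By (2.4), the corresponding Riesz projection of $S_h$ also has rank one. The enclosed eigenvalue $s_h$ is real because $S_h$ commutes with conjugation. Take $\nu_h=s_h^{-1}-1$. ∎

We return to the theorem and assume $m>0$.

*Step 1: reduction to one negative direction.* If $d=2$, then (2.2) shows that the symmetric part of $J$ has at most one negative eigenvalue, counted with multiplicity, at each point. For $d\ge3$ we arrange this by restriction.

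Among the triples with $\xi\cdot J(y,z)\xi<0$, choose one whose span $\Sigma$ has the least dimension $j$. By (2.2), $j\in\{2,3\}$. After a small perturbation, $\Sigma$ has a rational basis. If $j=2$, then (2.2) again gives the eigenvalue property on $\Sigma$. If $j=3$, minimality shows that the form of $J(y,z)$ is nonnegative on every plane through $0,y,z$, with the same conclusion.

Let $\Pi$ be the orthogonal projection onto $\Sigma$. For functions of $\Pi x$, equation (1.2) becomes the same scheme on the torus $T=\Sigma/\Pi(2\pi\mathbb Z^d)$, with secant $\Pi H|_{\Sigma\times\Sigma}$. We work on this torus and again write $m>0$ for the defect.

*Step 2: the background state.* Let $\omega(r)$ be the minimum of $\xi\cdot J(W)\xi$ over $|\xi|=1$ and $W=(y,z)$ with Euclidean norm $|W|\le r$. The function $\omega$ is locally Lipschitz and nonincreasing, with $\omega(0)\ge0$ and $\omega(\infty)=-m$. Given $0<\mu_0<m$, we can therefore find $R>0$ with $\omega(R)=-\mu<-\mu_0$ and $\omega'(R)<0$. Then, for some $c>0$,

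$$\omega(r)+\mu\ge c(R-r)\qquad(0\le r\le R). \tag{2.7}$$

Let $W_0=(y_0,z_0)$ and the unit vector $e$ attain $\omega(R)$. By (2.7), $|W_0|=R$.

Choose $K$ small. Take a smooth nonincreasing radial cutoff $\rho$ supported in $D$, equal to $1$ exactly on $K$, with $r\rho'(r)\ge-\frac12$. A slowly decreasing function of $\ln r$ will do. Define the odd periodic functions

$$\phi_0=\rho\,y_0\cdot x,\qquad\psi=\rho\,z_0\cdot x,$$

and put $W=(\nabla\phi_0,\nabla\psi)$ and $\delta=|W-W_0|$. The Jacobian of $\rho x$ is symmetric. Its eigenvalues $\rho$ and $\rho+r\rho'$ equal $1$ on $K$ and lie in $[-\frac12,1)$ off $K$. Since $1-t^2\ge(1-t)^2/3$ on $[-\frac12,1]$, we get

$$R^2-|W|^2\ge\delta^2/3,$$

and $\delta$ vanishes exactly on $K$.

Set $B=\frac2\mu J(W)+2I$. By (2.7), its symmetric part satisfies $P\ge c_1\delta^2I$. By Step 1, $\ker P_0=\mathbb Re$. Moreover $|P-P_0|=O(\delta)$. Write $\xi=te+\eta$ with $\eta\perp e$, and discard the nonnegative term $t^2e\cdot Pe$. This gives

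$$\xi\cdot P\xi\ge c_2|\eta|^2-c_3\delta|\xi||\eta|\ge\tfrac12c_2|\eta|^2-c_4\delta^2|\xi|^2.$$

Together with $P\ge c_1\delta^2I$, this proves (2.3). Lemma 2.2 therefore applies.

*Step 3: bifurcation.* Fix a small $h$, and set

$$\epsilon^2=\mu h^2,\qquad\lambda_*=\tfrac\mu2(h^{-2}-\nu_h)>0.$$

Then

$$\lambda_*+\tfrac{\epsilon^2}2\Delta^2-\nabla\cdot(J(W)\nabla)=\tfrac\mu2(L_h-\nu_h). \tag{2.8}$$

On the space of real odd $C^1$ functions, define

$$\mathcal N(u,\lambda)=u+\frac2{\epsilon^2}\Delta^{-2}\Big(\lambda u-\nabla\cdot\big[H(\nabla\phi_0+\nabla u,\nabla\psi)-H(\nabla\phi_0,\nabla\psi)\big]\Big).$$

This is a $C^1$ map into the same space, $\mathcal N_{u\lambda}$ is constant, and $\mathcal N(0,\lambda)=0$. The Crandall–Rabinowitz theorem [6, Theorem 1.7] yields zeros with $u\ne0$ arbitrarily near $(0,\lambda_*)$ under three conditions: the kernel of $\mathcal N_u(0,\lambda_*)$ is a line $\mathbb Ru_0$, its range has codimension one, and $\mathcal N_{u\lambda}u_0$ is not in that range.

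Here $\mathcal N_u(0,\lambda_*)$ is the identity plus a compact operator. By elliptic regularity, eigenfunctions of $L_h$ lie in $W^{3,q}$ for every finite $q$. The first two conditions thus follow from (2.8) and Lemma 2.2. Failure of the third would give a generalized eigenvector for $\nu_h$, contrary to algebraic simplicity.

Take such a zero $(u,\lambda)$; then $u\in W^{3,q}$. Set $k=1/\lambda$ and $\phi^n=\psi$. Define $\phi^{n-1}\in X$ by the Poisson equation that (1.2) becomes when $\phi^{n+1}=\phi_0$. Its right side is continuous and has mean zero. Both $\phi_0$ and $\phi_0+u$ now solve (1.2), which completes part 1.

For part 3, choose $\mu_0$ with $2/\mu_0^2<\kappa$. Since $\lambda_*\epsilon^2\to\mu^2/2$ as $h\to0$, we can arrange $k<\kappa\epsilon^2$. Now replace each function $\phi$ by $\phi(Nx)/N$, and $(k,\epsilon)$ by $(k/N^2,\epsilon/N)$. This preserves (1.2), the maximal slopes, and the energies. ∎

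*Remark 2.3.* If $d=2$ and $H$ has polynomial growth, a solution always exists, so (U) is the same as unconditional unique solvability. Indeed, the nonlinear term is compact from $H^2$ to $H^{-2}$. Its pairing with $\phi^{n+1}-\phi^n$ is at least $|\Omega|F_+(0)-\int F_+(\nabla\phi^n)$, by (1.3) and Jensen's inequality. Schaefer's theorem then applies to the unknown $\phi^{n+1}-\phi^n$, and the equation gives $\phi^{n+1}+\phi^n\in H^3\subset C^1$.

*Remark 2.4.* A finite defect can be removed by changing the splitting: replace $(F_+,C,H)$ by $(F_++m|y|^2,\ C+m,\ H+m(y+z))$. An infinite defect survives every change of this kind. For $d=2$ it also survives every restriction $k\le\kappa\epsilon^2$. If $H$ is homogeneous of degree greater than one, then $m$ is either $0$ or $\infty$.

## 3. Necessity of the variational structure

A *rule* assigns a secant $H_F$ to each density $F$ in some class. In this section $F$ denotes the density to which the rule is applied, in place of $F_+$.

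### 3.1. Linear rules

The variational, coordinatewise, and Gonzalez secants all depend linearly on $F$.

**Theorem 3.1.** *Let $F\mapsto H_F$ be a linear rule on the polynomials of degree at most $2j$, $j\ge1$. If (U) holds for every uniformly convex density in this space, then $H_F=H_F^*$ on the whole space.*

*Consequently, let a linear rule be defined on $C^\infty(\mathbb R^d)$, with $F\mapsto H_F(y,z)$ continuous in the $C^\infty$ topology for each $(y,z)$. It satisfies (U) for every convex density if and only if it is (1.5).*

*Proof.* For a convex polynomial $F$ in the space, apply Theorem 2.1 to $F+\delta|y|^2$ and let $\delta\downarrow0$. This shows that $H_F(\cdot,z)$ is monotone.

Suppose in addition that $F(y)=f(a\cdot y)$ with $a\ne0$. Fix $z$ and set

$$V(w)=H_F(z+w,z)-\nabla F(z),\qquad\Phi(w)=F(z+w)-F(z)-\nabla F(z)\cdot w.$$

Since $V(w)\cdot w=\Phi(w)$, monotonicity reads

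$$V(w)\cdot\zeta+V(\zeta)\cdot w\le\Phi(w)+\Phi(\zeta). \tag{3.1}$$

Let $\zeta\perp a$. Then $\Phi(\zeta)=0$, and (1.4) gives $V(w)\cdot\zeta=O(|w|^2)$ as $w\to0$. Thus (3.1) yields $V(\zeta)\cdot w\le O(|w|^2)$, which forces $V(\zeta)=0$.

Now (3.1) says that $V(w)\cdot\zeta\le\Phi(w)$ for every $\zeta\perp a$, however large. So $H_F$ is everywhere parallel to $a$. The same is true of $H_F^*$. By (1.3) the two agree where $a\cdot(y-z)\ne0$, and by continuity they agree everywhere.

The convex polynomials $(a\cdot y+b)^{2j}$, $a\neq0$, span all polynomials of degree at most $2j$. Linearity gives the first assertion. For the second, polynomials are dense in $C^\infty(\mathbb R^d)$, and $D_yH_F^*=\int_0^1\tau\nabla^2F(z+\tau(y-z))\,d\tau\ge0$ for convex $F$. ∎

### 3.2. Finite formulas

We now drop linearity. Call a rule a *finite formula* if there are fixed matrices $A_i,A_i'$, $1\le i\le N$, such that $H_F(y,z)=H_{\tilde F}(y,z)$ whenever $F=\tilde F$ near every node $A_iy+A_i'z$. Such a rule may combine derivatives of any order at the nodes in any way. No continuity in $F$ is assumed. Fixed quadratures of (1.5), corrected by means of $F(y)-F(z)$ to restore (1.3), are examples.

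**Theorem 3.2.** *Let a finite formula be defined on the smooth convex densities with at most quartic growth. Then $m=\infty$ for one of these densities. In particular, (U) fails for it.*

*Proof.* Suppose that all defects are finite. We take $z=0$ throughout.

*Step 1: densities of one variable.* Let $F(p)=f(a\cdot p)$ with $F(0)=0$, and put $V=H_F(\cdot,0)$. For a unit vector $\zeta\perp a$, (1.3) and (2.1) give

$$tV(w)\cdot\zeta+V(t\zeta)\cdot w\le F(w)+m|w-t\zeta|^2.$$

Letting $w$ range over the unit sphere shows that $|V(t\zeta)|=O(t^2)$ for $|t|\ge1$. Now take $|w|=r\ge1$ and $t=\pm r^{3/2}$. We find $|V(w)\cdot\zeta|=O(r^{5/2})$. With (1.3), it follows that for fixed $y$ with $a\cdot y\ne0$,

$$H_F(ry,0)=\frac{F(ry)}{r\,a\cdot y}\,a+O(r^{5/2}). \tag{3.2}$$

*Step 2: two interlaced sets of nodes.* All densities below vanish near the origin, so we discard the nodes with $A_i=0$. We may assume that the remaining $A_i$ are distinct and include $I$. Choose $y$ and $a$ with $a\cdot y=1$ such that the numbers $t_i=a\cdot A_iy$ are distinct and nonzero. Take a unit vector $\zeta\perp y$ and set

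$$\xi=y+\vartheta\zeta,\qquad b=a-\vartheta\zeta,\qquad y'=y+\delta\xi.$$

Fix $\vartheta>0$ small, and then let $\delta>0$ be small.

List the indices with $t_i>0$ in increasing order of $t_i$, and for each write down $A_iy$ followed by $A_iy'$. This gives points $p_1,p_2,\dots$ along which both $a\cdot p$ and $b\cdot p$ are positive and strictly increasing. The reason is that $a\cdot A_i\xi$, $b\cdot A_i\xi$, and $b\cdot A_iy$ are close to $t_i$. At the remaining nodes both linear forms are negative. Let $l$ be the index with $p_l=y$, so that $p_{l+1}=y'$.

We build a maximum of affine functions, in the manner of Afriat [1]. Put $a_i=a$ for odd $i$ and $a_i=b$ for even $i$. Define successively

$$\ell_i(p)=\alpha_i+\beta_i\,a_i\cdot(p-p_i).$$

Here $\alpha_i>0$ exceeds the values of all earlier pieces at $p_i$, and $\beta_i>0$ is so large that $\ell_i<0$ at $0,p_1,\dots,p_{i-1}$.

Two of the choices are made more precisely. There is $\gamma>0$, independent of small $\delta$, such that $a\cdot p\le1-\gamma$ at $0,p_1,\dots,p_{l-1}$. Take $\alpha_l$ larger than all earlier pieces at both $y$ and $y'$, and set

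$$\beta_l=2\alpha_l/\gamma,\qquad\alpha_{l+1}=(1+\delta)\ell_l(y').$$

These choices are admissible, and $\alpha_{l+1}/\alpha_l=1+O(\delta)$. Since $b\cdot y=1$, we can fix $\delta$ so that

$$\Big(\frac{\alpha_{l+1}}{b\cdot y'}\,b-\alpha_la\Big)\cdot\xi=\alpha_l\big(-\vartheta^2+O(\delta)\big)<0. \tag{3.3}$$

Let $f^a$ be the maximum of $0$ and the odd pieces. Let $f^b$ be the maximum of $0$ and the even pieces, and let $f=\max(f^a,f^b)$. Then $f^a$ depends only on $a\cdot p$, and $f^b$ only on $b\cdot p$. Near $p_i$ we have $f=\ell_i$. Also, $f$ vanishes near $0$ and on the cone $\{a\cdot p\le0,\ b\cdot p\le0\}$. Hence $f=f^a$ near all nodes of $y$, and $f=f^b$ near all nodes of $y'$.

*Step 3: repetition at all scales.* For large $\sigma$ put

$$F(p)=\max_{j\ge0}\sigma^{4j}f(\sigma^{-j}p),$$

and define $F^a,F^b$ from $f^a,f^b$ in the same way. The $j$th term is $O(\sigma^{3j}|p|)$ and vanishes for $|p|\le c\sigma^j$. These maxima are therefore locally finite and convex, with at most quartic growth.

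On a ball of fixed radius about $\sigma^jp_i$, the terms of index greater than $j$ vanish. Those of smaller index are $O(\sigma^{4j-3})$, so the $j$th term dominates. All terms vanish on balls of fixed radius about $0$ and the other scaled nodes. Thus $F$ and $F^a$ are the same affine function on a ball of fixed radius about each node of $\sigma^jy$. The same holds for $F$ and $F^b$ at the nodes of $\sigma^jy'$.

Mollify all three functions with an even nonnegative kernel of small support. They become smooth and keep the properties just listed. The definition of a finite formula and (3.2) now give

$$\sigma^{-3j}H_F(\sigma^jy,0)\to\alpha_la,\qquad\sigma^{-3j}H_F(\sigma^jy',0)\to\frac{\alpha_{l+1}}{b\cdot y'}\,b.$$

By (3.3), the left side of (2.1) at the pair $\sigma^jy,\sigma^jy'$ is at most $-c\sigma^{4j}$ for large $j$, with $c>0$. The right side is $O(\sigma^{2j})$. This is a contradiction. ∎

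## 4. The compact scheme without variational structure

The preceding theorems concern rules meant for all convex densities. An individual density may still have a nonvariational monotone secant. For (1.6) we can say exactly when this happens.

**Theorem 4.1.** *Let $G$ be smooth on $[0,\infty)$, and let $F_+(y)=G(|y|^2)$ be convex. The scheme (1.2), (1.6) satisfies (U) if and only if*

$$sG''(s)\le4G'(s)\qquad\text{for all }s>0. \tag{4.1}$$

*In particular, for $F_+=|y|^p$ with $p$ a positive even integer, (U) holds exactly when $p\le10$.*

*Proof.* Write $s=|y|^2$, $t=|z|^2$, and $q(s,t)=\int_0^1G'(t+\tau(s-t))\,d\tau$. Then $H=q\,(y+z)$. Convexity of $F_+$ gives $G'\ge0$, so $q\ge0$. For $|\xi|=1$,

$$\xi\cdot J\xi=q+2q_s(\xi\cdot y)\big(\xi\cdot(y+z)\big)=q+\tfrac12q_s\big[(\xi\cdot(2y+z))^2-(\xi\cdot z)^2\big]. \tag{4.2}$$

Let $y$ and $z$ have equal length and meet at the angle $2\pi/3$, and take $\xi=z/|z|$. Then (4.2) equals $G'(s)-sG''(s)/4$. By Theorem 2.1, condition (4.1) is necessary.

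Now assume (4.1). If $q_s<0$, the middle expression in (4.2) is at least its value at the pair $(|y|\xi,|z|\xi)$. That value is nonnegative by (2.2). If $q_s\ge0$, the last expression is at least $q-tq_s/2$. It remains to prove $tq_s\le2q$. By continuity we may take $s,t>0$ and $s\ne t$.

Let $Q=(s^4+s^3t+s^2t^2+st^3+t^4)/5$, the mean of $r^4$ between $s$ and $t$. Condition (4.1) says that $G'(r)/r^4$ is nonincreasing. Therefore $q/Q\ge G'(s)/s^4$ if $s>t$, and the reverse inequality holds if $s<t$. In both cases

$$q_s=\frac{G'(s)-q}{s-t}\le\frac qQ\,\frac{s^4-Q}{s-t}=\frac qQ\,Q_s.$$

Finally,

$$5(2Q-tQ_s)=2s^4-2s^3t-s^2t^2+t^4=(s-t)^2(2s^2+2st+t^2)\ge0.$$

Hence $tq_s\le2q$ and $m=0$. ∎

## 5. Application to thin film epitaxy

### 5.1. Case with slope selection

For $F_+=\frac14(|y|^4+1)$, condition (4.1) holds, in agreement with [14]. The compact secant differs from $H^*$ for this density. By Theorem 3.1, it is therefore not produced by any linear rule that satisfies (U) for all convex quartics.

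With $\bar y=(y+z)/2$, the Gonzalez secant [9] is

$$H=\nabla F_+(\bar y)+\frac{F_+(y)-F_+(z)-\nabla F_+(\bar y)\cdot(y-z)}{|y-z|^2}(y-z).$$

For the present density it equals $|\bar y|^2\bar y+\frac18(|y|^2-|z|^2)(y-z)$. For a unit vector $\xi\perp z$ this gives

$$\xi\cdot H=\tfrac14(\xi\cdot y)\,y\cdot(y+z),\qquad\xi\cdot J(-z/2,z)\xi=-|z|^2/16.$$

Thus $m=\infty$, and (U) fails already for the standard model. This also answers negatively the monotonicity question in [7, Remark 4.3].

For $d=2$, the coordinatewise secant of [14, (3.7)] has first component

$$H_1=\frac{F_+(y_1,y_2)-F_+(z_1,y_2)+F_+(y_1,z_2)-F_+(z_1,z_2)}{2(y_1-z_1)}$$

and an analogous second component. We have supplied the factor $\frac12$ needed for consistency. Consider the square-symmetric density

$$F_+=y_1^4+y_2^4+2\beta y_1^2y_2^2.$$

For $0\le\beta\le3$ it is convex, being a nonnegative combination of $y_1^4$, $y_2^4$, and $(y_1\pm y_2)^4$. Here $H_1=(y_1+z_1)\big(y_1^2+z_1^2+\beta(y_2^2+z_2^2)\big)$. At $y=(1,1)$, $z=(t,t)$, and $\xi=(1,-1)/\sqrt2$,

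$$\xi\cdot J\xi=(1+\beta)(1+t^2)+2(1-\beta)(1+t).$$

The minimum over $t$ is $2(1+2\beta-\beta^2)/(1+\beta)$. So (U) fails for $1+\sqrt2<\beta\le3$.

Isotropy does not prevent the failure. For $F_+=|y|^{10}$, $y=(0,1)$, and $z=(1,0)$, the same secant has

$$J=\begin{pmatrix}16&75\\0&69\end{pmatrix},\qquad\xi\cdot J\xi=-17\quad\text{for }\xi=(2,-1).$$

In both examples $m=\infty$ by homogeneity. The general solvability assertion following (3.7) in [14] is therefore incorrect. The uniqueness results proved in that paper are unaffected.

### 5.2. Case without slope selection

Here $G(s)=Cs-\frac12\ln(1+s)$, and $F_+$ is convex exactly when $C\ge\frac12$. In that range,

$$sG''(s)=\frac{s}{2(1+s)^2}\le\frac s{2(1+s)}\le G'(s).$$

The compact scheme thus satisfies (U) for every convex splitting of the form (1.1). Uniqueness does not require an artificial diffusion term such as the one used in [5] to obtain a contractive iteration.

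## 6. Concluding remarks

The energy law does not distinguish between secants, but unique solvability does. A continuous linear rule that works for every convex density must be the variational one, and its integral cannot be replaced by a finite formula in the sense of section 3.2. The compact scheme is an alternative precisely under condition (4.1).

The uniqueness proofs carry over to conforming Galerkin discretizations. The nonuniqueness results concern the time-discrete equation with freely prescribed $\phi^n$ and $\phi^{n-1}$. We do not claim that such pairs are reached from a particular starting procedure. It also remains open whether a nonlinear rule with a bounded number of nodes, chosen adaptively from $F_+$, can satisfy (U) for every convex density.
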